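# How Many Fuzzy Rules Are Needed to Learn from Noisy Examples in One Pass?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Wang–Mendel method the data are read once, each fuzzy rule comes from a single example, and the rule base is the only memory. This paper determines how many rules such a method must hold in order to learn from noisy data at the optimal rate. We assume $N$ examples with uniform inputs in $[0,1]^n$ and Gaussian output noise, and an unknown mapping that is Hölder continuous of order $s\le1$. Each rule may carry a label with polylogarithmically many values. If conflicts in disjoint boxes are resolved by maximum degree, at least a constant times $N$ rules are needed, however the degrees are defined. A new way of resolving conflicts needs only $O(N^{n/(2s+n)}\ln\ln N)$ rules, and no one-pass method that stores only labelled examples can improve this order. For a look-up table with $M$ boxes, where $\ln N\ll M\ll N$, the threshold for full statistical efficiency is asymptotically $\frac12M\ln\ln(N/M)$ rules. The same argument shows that an arbitrary one-pass algorithm needs of the order of $N^{n/(2s+n)}\ln N$ bits to attain the optimal Hölder rate.

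## I. INTRODUCTION

A controller or predictor that is designed from recorded data has to summarize those data. The method of Wang and Mendel [1] does so with unusual economy. Every input–output pair proposes one rule. When two rules have the same IF part, the one of smaller degree is discarded. No pair is read twice, and every surviving data-generated rule can be traced to an event that actually occurred.

It is proved in [1] that suitable rule bases can approximate any continuous function on a compact set. That theorem does not say that the procedure finds such a rule base when the measurements are noisy. Later methods [2], [3] deal with noise by averaging the outputs of conflicting examples, so their rules are no longer examples. The question raised by the original design is therefore still to be answered: "Can a method that reads the data once, and remembers only some of the examples, generalize as well as a method that remembers everything, and how many rules must it hold?"

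We answer this question for uniform inputs, Gaussian noise and Hölder continuous mappings of order $s\le 1$. With unlimited memory the optimal mean square error is of order $N^{-2s/(2s+n)}$ [4], and about $N^{n/(2s+n)}$ boxes attain it. We show that one pass with only examples in memory costs exactly a further factor of order $\ln\ln N$ in storage. The lower bound allows arbitrary computation, arbitrary inference from the final rule base, and a short label on each rule. By contrast, selection by maximum degree in disjoint boxes needs a number of rules proportional to $N$.

There are two key ideas. For the construction, two conflicting rules are both replaced by a *later* example that agrees with their weighted mean. Waiting thus takes the place of storing an average. For the lower bound, we show that an accurate one-pass learner must remember something about its past on every time scale. A recently stored example can record very little, because it was chosen from few candidates. These two facts force the stored examples to have many different ages.

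The closest model known to us is that of Immorlica *et al.* [5]. Their algorithms also remember only examples, but must delete each one after a fixed time. They estimate means and linear models with a retention time polynomial in the dimension and in the logarithm of the accuracy. Here an example may be kept indefinitely, which is what permits a doubly logarithmic answer. Learning with a finite number of states goes back to Hellman and Cover [6]. The idea of adding up information over time scales comes from the lower bound of Braverman, Garg and Woodruff [7] for the majority of a stream of coin tosses; see also [8]. Those bounds count bits, and so do not limit a memory that holds real-valued examples.

Section II gives the new method in five steps. Section III states the upper and lower bounds. Section IV finds the exact constant for look-up tables, and Section V applies the lower bound to general on-line regression. Section VI concludes the paper.

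## II. GENERATING FUZZY RULES BY ARBITRATION

The examples $Z_t=(x_t,y_t)$, $t=1,\dots,N$, arrive in order, with $x_t\in Q=[0,1]^n$. The mapping to be learned takes values in $[-1,1]$. Fix a sufficiently large absolute integer constant $w_0$, and put
$$\rho_j=\lfloor w_j^{1/5}\rfloor,\qquad w_{j+1}=\rho_jw_j. \tag{1}$$

### Step 1—Form Boxes and Levels

Cut $Q$ into $M=q^n$ equal cubes $Q_1,\dots,Q_M$, called boxes. Let $m=N/M$, and suppose that $m\ge3w_0$.

Each box has levels $0,1,2,\dots$, all initially empty. Level 0 can hold $w_0$ examples, and its *value* is the mean of their outputs. Every other level can hold one example, and its value is the output of that example. A stored example is labelled by its level. A rule at level $j$ will be about as reliable as an average of $w_j$ examples.

### Step 2—Collect the First Rules

A *round of level 0* reads $2Mw_0$ examples. Each box keeps at level 0 the first $w_0$ examples that fall in it. If it receives fewer, its level 0 is emptied.

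### Step 3—Resolve Each Conflict by Waiting for an Arbiter

A *round of level $j+1$* consists of $\rho_j$ stages. Stage $i$ first runs a round of level $j$ and then reads $M\lceil w_j^{7/8}\rceil$ further examples.

During this second part, a box whose level $j$ is empty does nothing. A box whose level $j$ has value $Y'$ forms the target
$$z=\begin{cases}(1-1/i)\,Y+Y'/i,&\text{if level } j+1\text{ has value }Y,\\ Y',&\text{if level } j+1\text{ is empty.}\end{cases}\tag{2}$$
The first example in the box with $|y-z|\le w_j^{-3/4}$ is the *arbiter*. The old contents of levels $j$ and $j+1$ are discarded, and the arbiter is placed at level $j+1$. If no arbiter arrives, both levels are emptied.

The target is recomputed from the stored examples whenever it is needed, and the schedule depends only on $t$. Thus no sums or counts are stored.

### Step 4—Stop with One Rule per Box

Let $J$ be the largest integer with $3w_J\le m$. Run the first $\lfloor m/(3w_J)\rfloor$ stages of a round of level $J+1$, and stop. Each box now contains at most one example.

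### Step 5—Compute the Output

This step is as in [1]. Cover $[-1,1]$ by output regions whose centers lie in $[-1,1]$, include $0$ and $\pm1$, and are at most $m^{-1/2}$ apart. Let $c_b$ be the center nearest to the output of the example in box $b$, with $c_b=0$ if the box is empty.

On each input axis use triangular membership functions that peak at the box centers, vanish at the neighboring centers, and are constant beyond the extreme centers. Their products $\mu_b(x)$ sum to one, so centroid defuzzification gives
$$\hat f(x)=\sum_{b=1}^M\mu_b(x)\,c_b. \tag{3}$$

## III. THE NUMBER OF RULES NEEDED FOR OPTIMAL LEARNING

We use the following assumptions on the data and on the methods.

*AS.1:* The examples are independent, $x_t$ is uniform on $Q$, and $y_t=f(x_t)+\varepsilon_t$, where $\varepsilon_t$ is standard normal and independent of $x_t$.

*AS.2 (one-pass rule generator):* The state $S_t$ is an unordered set of at most $K$ examples, each with a label in $\{1,\dots,L\}$, and $S_0$ is empty. The state $S_t$ is a measurable function of $S_{t-1}$ and $Z_t$, and contains no examples other than $Z_t$ and those of $S_{t-1}$. The estimate $\hat f$ is any measurable function of $S_N$. All these functions may depend on $t$, on $N$, and on a random seed independent of the data.

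*AS.3 (maximum-degree generator):* The cube $Q$ is partitioned in advance into $K$ measurable boxes of any shape. Each box keeps the example that maximizes an arbitrary fixed measurable degree $D(x,y)$. Ties are broken at random or by order of arrival. The estimate is any measurable function of the examples kept.

The method of Section II satisfies AS.2. The method of [1], with degrees computed from the data pairs, satisfies AS.3 for any membership functions. Linguistic rules that are given in advance may be built into either kind of generator and are not counted.

We shall restrict $L$, since a long label could hold a running sum and make the examples irrelevant. Memory of that kind is treated in Section V.

For $0<s\le1$, let $H_s$ be the class of functions with $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_\infty^s$. The *risk* of a method on a class is the supremum over that class of $E\int_Q(\hat f-f)^2dx$. A sequence of methods is *rate optimal* if its risk on $H_s$ is $O(N^{-2s/(2s+n)})$. The numbers $n$ and $s$ are fixed throughout.

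*Lemma 1:* The method of Section II reads at most $N$ examples, holds $O(M\ln\ln m)$ of them at any time, and uses $O(\ln\ln m)$ labels. Under AS.1, if $f$ equals a constant $\theta_b\in[-1,1]$ on $Q_b$, then $E(c_b-\theta_b)^2\le68/m$.

All proofs are collected in Appendix I.

The lower bounds use a family of test mappings. Fix a function $g$ on $Q$ with $\int g^2=1$ and $|g|\le G$. For any $q$, let $g_b$ be the copy of $g$ on $Q_b$ obtained by translating and shrinking its argument, with $g_b=0$ outside $Q_b$. Put
$$f_\theta=\sum_{b=1}^M\theta_bg_b,\qquad \xi_t=\varepsilon_t\,\big(g_1(x_t),\dots,g_M(x_t)\big). \tag{4}$$
The vector $\xi_t$ is the score of example $t$ with respect to $\theta$, and $E|\xi_t|^2=1$. For a fixed seed, the trace of the Fisher information of the final state is
$$I=E_\theta\Big|E_\theta\Big[\sum_{t=1}^N\xi_t\,\Big|\,S_N\Big]\Big|^2\le N. \tag{5}$$
One may read $I$ as the number of examples that the final rule base is worth. The next lemma is the van Trees inequality [9].

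*Lemma 2:* Let $\bar I$ be the supremum of (5) over all seeds and all $\theta\in[-\tau,\tau]^M$. On any class that contains the corresponding $f_\theta$, the risk is at least $(\bar I/M+\pi^2/\tau^2)^{-1}$.

*Lemma 3:* Under AS.1 and AS.3, $I\le C_GK\ln(1+N/K)$, where $C_G$ depends only on $G$.

*Lemma 4:* Assume AS.1, fix $G$ and a constant $C_1$, and let $m=N/M\to\infty$.

1) Under AS.2 with $L\le(\ln m)^{C_1}$,
$$\frac IN\le\frac{2K}{M\ln\ln m}+o(1). \tag{6}$$

2) If the state is instead an arbitrary string of $B$ bits, with a fixed initial value and updated from $S_{t-1}$, $Z_t$, $t$ and the seed, then
$$\frac IN\le\frac{2B}{M\log_2m}+o(1). \tag{7}$$

The terms $o(1)$ are uniform in $M$, $\theta$ and the method.

These lemmas give our main result.

*Theorem 1:* Assume AS.1, and let $0<s\le1$.

1) With $q=\lceil N^{1/(2s+n)}\rceil$, the method of Section II is rate optimal. It holds $O(N^{n/(2s+n)}\ln\ln N)$ rules at any time and uses $O(\ln\ln N)$ labels.

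2) For every rate optimal sequence of generators satisfying AS.2 with $L\le(\ln N)^{O(1)}$, there is $c>0$ such that, for all large $N$,
$$K\ge c\,N^{n/(2s+n)}\ln\ln N. \tag{8}$$

3) Every generator satisfying AS.3 has risk on $H_s$ at least $c\,[K\ln(1+N/K)]^{-2s/(2s+n)}$, where $c>0$ depends only on $n$ and $s$. Hence it can be rate optimal only if $K$ is at least a constant times $N$.

Part 2) concerns the number of rules held *during* the pass. The final rule base in part 1) has only $O(N^{n/(2s+n)})$ rules.

Part 3) shows that no redesign of the membership functions or degrees can make maximum-degree selection economical under noise. It is the simplest of the three parts and has relatives in other subjects. Pettie and Wang [10] compute the Fisher information of maximum-type summaries used for counting, and Last and Molchanov [11] describe the conditional law of the points that such a selection discards.

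*Example 1:* Take two inputs, as in the truck problem of [1], and a Lipschitz mapping. The optimal risk is of order $N^{-1/2}$, and the natural grid has about $N^{1/2}$ boxes. On that grid every maximum-degree generator has risk at least $cN^{-1/4}(\ln N)^{-1/2}$. Arbitration attains $O(N^{-1/2})$ on the same grid, with the same defuzzifier as [1].

## IV. APPLICATION TO LOOK-UP TABLES

Let $T_M$ be the class of mappings that are constant on each of the $M$ boxes and bounded by one. With unlimited memory, the best risk on $T_M$ is asymptotic to $M/N$. For this class we can determine exactly how accuracy depends on the number of rules.

*Theorem 2:* Assume AS.1. Let $m=N/M\to\infty$, $M/\ln N\to\infty$ and $L=\lceil\ln m\rceil$, and suppose that
$$\frac{K}{M\ln\ln m}\to\kappa\in(0,\infty).$$
Then the infimum of the risk on $T_M$ over all generators satisfying AS.2 is
$$(1+o(1))\,\frac MN\,\max\Big\{1,\frac1{2\kappa}\Big\}. \tag{9}$$

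Thus asymptotically $\frac12\ln\ln m$ rules per box are necessary and sufficient to lose nothing. Below this threshold, the fraction of the data that can be put to use is proportional to the number of rules.

The generator that attains (9) is not that of Section II. It uses the binary digits of the stored inputs as a code, and it serves to show that the constant in (6) is exact.

## V. APPLICATION TO ON-LINE REGRESSION

We now drop the requirement that the memory consist of examples. An on-line fuzzy system, a neural network trained in one pass, and a stochastic gradient method are all covered, provided that their entire state occupies $B$ bits.

A rate optimal estimate can be *described* with $O(N^{n/(2s+n)})$ bits, by the classical entropy estimate for $H_s$ [12]. For Sobolev classes, Zhang and Simon [13] gave a lower bound on memory of the order of this description length, and an on-line estimator that meets it up to logarithmic factors. The next theorem shows that one logarithm is unavoidable: finding the estimate in one pass takes more memory than writing it down.

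*Theorem 3:* Assume AS.1, and let $0<s\le1$. Every rate optimal sequence of one-pass algorithms with $B$ bits of state, as in part 2) of Lemma 4, satisfies
$$B\ge c\,N^{n/(2s+n)}\ln N$$
for some $c>0$ and all large $N$. This order is attained.

The proofs of the lower bounds use only that the class contains the mappings (4) with $\max_b|\theta_b|\le c\,q^{-s}$. Taking $g$ smooth and compactly supported extends them to Hölder and Sobolev balls of every order $s>0$.

## VI. CONCLUSION

We have studied rule generators that read the data once and remember only examples, under uniform inputs and Gaussian noise. For Hölder mappings of order $s\le1$, we found that: 1) maximum-degree selection in disjoint boxes needs a number of rules proportional to the number of examples in order to be rate optimal; 2) arbitration is rate optimal with $O(\ln\ln N)$ rules per box; and 3) with short labels, no generator can improve this order. For large look-up tables we also found the exact constant.

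The results are asymptotic. The constant $w_0$ required by our proof is very large, and we make no claim about the performance of this particular schedule on small data sets.

## APPENDIX I

Below, $C$ and $c$ denote positive constants that may change from line to line.

### Proof of Lemma 1

*Time and storage.* For large $w_0$ we have $w_{j+1}\ge w_j^{7/6}$, so $J=O(\ln\ln m)$. A box holds at most $w_0+J+1$ examples, and there are $J+2$ labels. By induction, a stage of a round of level $j+1$ lasts at most
$$Mw_j\Big(2+2\sum_{l\le j}w_l^{-1/8}\Big)\le3Mw_j$$
steps. Hence Step 4 reads at most $N$ examples. It uses fewer than $\rho_J$ stages, because $m<3w_{J+1}$.

*Accuracy.* Steps 2–4 commute with translations and reflections of the outputs. In analyzing them we may therefore take $\theta_b=0$, and every value then has a symmetric law. Put $V_j=1+2\sum_{l<j}w_l^{-1/10}$, which is at most 2 for large $w_0$. We claim that at the end of a round of level $j$ the value $Y'$ of level $j$ satisfies
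$$v:=E[Y'^2;\ \text{occupied}]\le V_j/w_j,\qquad u:=P(\text{empty})\le4/w_j. \tag{10}$$
For $j=0$ we have $v\le1/w_0$, and $u\le e^{-w_0/4}$ by the Chernoff bound.

Assume (10), and write $w=w_j$ and $d=w^{-3/4}$. After stage $i$ of a round of level $j+1$, let $a_i=E[Y^2;\ \text{occupied}]$ and $b_i=P(\text{empty})$ refer to level $j+1$. Let $\tilde a_i$ be what $a_i$ would be if, in stage $i$ alone, the target itself were stored whenever one is formed. Put $A_i=\tilde a_i+d^2$.

Given $z$, the output $y$ of an arbiter is standard normal conditioned on $[z-d,z+d]$. The normal density is symmetric and unimodal, so $z\,E[y-z\mid z]\le0$. Hence $E[y^2\mid z]\le z^2+d^2$, and $a_i\le A_i$.

We show by induction on $i\le\rho_j$ that
$$A_i\le\frac{V_{j+1}}{iw},\qquad b_1\le\frac7w,\qquad b_i\le\frac4{iw}\quad(i\ge2). \tag{11}$$
We have $A_1=v+d^2$. For $i\ge2$, the contents of the two levels in (2) come from disjoint time intervals and are independent. By symmetry the cross term in $z^2$ has mean zero. Separating the cases in which both levels, only level $j+1$, or only level $j$ is occupied, we get
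$$\tilde a_i\le(1-1/i)^2a_{i-1}+v/i^2+u\,a_{i-1}+b_{i-1}v.$$
By the induction hypothesis the last two terms total at most $22/w^2\le d^2$. Therefore
$$i^2A_i\le(i-1)^2A_{i-1}+v+2i^2d^2.$$
Summing gives $A_i\le v/i+2id^2\le(V_j+2w^{-1/10})/(iw)$, which is the first bound in (11).

If $|z|\le1$, each example read is an arbiter for this box with probability at least $d/(10M)$. The probability that a target is formed but no arbiter arrives is thus at most
$$\tilde a_i+\exp(-w^{1/8}/10)\le3/(iw).$$
Hence $b_i\le u\,b_{i-1}+3/(iw)$, with $b_0=1$. This gives the other bounds in (11). Taking $i=\rho_j$ proves (10) for $j+1$.

At the end of Step 4 we have $iw_J\ge m/6$, so $a_i\le12/m$ and $b_i\le42/m$. In an occupied box $|c_b-\theta_b|\le|y-\theta_b|+m^{-1/2}$, and in an empty box $|c_b-\theta_b|\le1$. Thus $E(c_b-\theta_b)^2\le(24+2+42)/m$. Q.E.D.

### Proof of Lemma 2

Give the $\theta_b$ independent prior densities $\tau^{-1}\cos^2(\pi\theta_b/2\tau)$ on $[-\tau,\tau]$. Let $\psi(\theta)$ be the gradient of the logarithm of the joint prior density, so that $E|\psi|^2=M\pi^2/\tau^2$.

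Project $\hat f$ onto the convex set of the $f_\theta$, obtaining $f_{\hat\theta}$. The loss is at least $|\hat\theta-\theta|^2/M$. Integration by parts in $\theta$ gives
$$E\Big\langle\hat\theta-\theta,\ \sum_t\xi_t+\psi(\theta)\Big\rangle=M.$$
Here $\sum_t\xi_t$ may be replaced by its conditional mean given $S_N$, $\theta$ and the seed. That conditional mean is orthogonal to $\psi(\theta)$. The Cauchy–Schwarz inequality now gives $M^2\le E|\hat\theta-\theta|^2\,(\bar I+M\pi^2/\tau^2)$. Q.E.D.

### Proof of Lemma 3

Break ties by independent uniform marks on the examples. By exchangeability, breaking them by order of arrival gives the winners the same law.

Conditioning on more information can only increase (5). We condition on the generator's box for every $x_t$, and on the winners together with their times and marks. Given the assignment to boxes, the boxes are independent. Their contributions have mean zero, since $E[\xi_t\mid x_t]=0$. Their second moments therefore add.

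Consider a box with $k\ge1$ examples and winner $W$. Let $F$ be the event that a fresh marked example from this box beats $W$, and let $p$ be its probability given the marked winner. Then $p$ has density $k(1-p)^{k-1}$. The other examples are conditioned to lie in $F^c$, so the box contributes
$$\xi(W)+(k-1)E[\xi\mid F^c].$$

Since $Ee^{\varepsilon^2/4}=\sqrt2$, Jensen's inequality gives $E|\xi(W)|^2\le4G^2\ln(2k)$. It also gives $E[|\xi|^2\mid F']\le4G^2\ln(2/P(F'))$ for any event $F'$. Using $(1-p)E[\xi\mid F^c]=-pE[\xi\mid F]$, we obtain
$$|E[\xi\mid F^c]|^2\le\begin{cases}16G^2p^2\ln(2/p),&p\le1/2,\\ 4G^2\ln(2/(1-p)),&p>1/2.\end{cases}$$
For the first case use $\ln(2/p)\le\ln(2k)+1/(kp)$, $Ep^2\le2/k^2$ and $Ep\le1/k$. In the second case the density of $p$ is at most $k2^{1-k}$.

The second moment of the contribution is thus at most $C_G\ln(1+k)$. Summing over the $K$ boxes and using concavity proves the lemma. Q.E.D.

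### Proof of Lemma 4

Fix $\theta$ and the seed, and put $\alpha=I/N$. Extend time to all integers by setting $\xi_t=0$ outside $[1,N]$, $S_t=S_0$ for $t<0$, and $S_t=S_N$ for $t>N$.

*a) The information retained from a time interval.* For $r\le t$ define
$$\xi(r,t)=\sum_{r<i\le t}\xi_i,\qquad\eta(r,t)=E[\xi(r,t)\mid S_r,S_t],\qquad\varphi(r,t)=E|\eta(r,t)|^2.$$
Let $r\le u\le t$. Given $S_u$, the examples up to time $u$ are independent of the later examples and states. Hence, given $(S_r,S_u,S_t)$, the conditional means of $\xi(r,u)$ and $\xi(u,t)$ are $\eta(r,u)$ and $\eta(u,t)$.

These two vectors are orthogonal in $L^2$, because $\eta(u,t)$ has mean zero given the examples up to time $u$. The conditional mean of their sum given $(S_r,S_t)$ is $\eta(r,t)$. Consequently
$$\Delta:=\varphi(r,u)+\varphi(u,t)-\varphi(r,t)=E|\eta(r,u)+\eta(u,t)-\eta(r,t)|^2\ge0, \tag{12}$$
and
$$E\langle\xi(r,u),\eta(r,t)\rangle=E\langle\eta(r,u),\eta(r,t)\rangle\ge\varphi(r,u)-\sqrt{(u-r)\Delta}. \tag{13}$$

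For a positive integer $a$, put
$$\alpha(a)=\frac1{aN}\sum_{t\in\mathbb Z}\varphi(t-a,t).$$
Each example lies in $a$ of these intervals, so $\alpha(a)\le1$. By (12), $\varphi$ is subadditive. The sum over each residue class of $t$ modulo $a$ is therefore at least $I$, and for every positive integer $k$,
$$\alpha\le\alpha(ka)\le\alpha(a)\le1. \tag{14}$$

*b) A statistic that gains on every time scale.* Fix an integer $p\ge2$. Define $\lambda>0$ by $e^{\lambda^2G^2/2}=1+1/p$; then $\lambda G\le1$. For a fresh example, let $\Lambda(w)=\ln Ee^{\langle w,\xi\rangle}$. If $\max_b|w_b|\le\lambda$, then
$$0\le\Lambda(w)=\ln\Big(\frac1M\sum_b\int_Qe^{w_b^2g^2/2}\Big)\le\Big(1+\frac1p\Big)\frac{|w|^2}{2M}. \tag{15}$$

Let $i_0\ge1$ be the least integer with $p^{i_0-1}\ge6G^2p^2/\lambda^2$. Let $A\le N$ be an integer to be chosen later, and let $j\ge1$ satisfy $Mp^j\le A$. For each time $t$, consider the blocks
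$$(r,u]=(t-k\delta,\ t-(k-1)\delta],\qquad\delta=Mp^{i-1},\quad i_0\le i<j,\quad p<k\le p^2.$$
They are disjoint and lie in $(t-Mp^j,t]$.

For each block let $w$ be the vector $M\eta(r,t)/(k\delta)$ with every coordinate clipped to $[-\lambda,\lambda]$. It is a function of $(S_r,S_t)$, and we fix a version that is defined and clipped for all pairs of states. Put
$$X_t=\sum_{\text{blocks}}\big[\langle w,\xi(r,u)\rangle-\delta\Lambda(w)\big]. \tag{16}$$

We first bound the effect of clipping. Write $\mu=k\delta/M\ge1$. Each coordinate of $\xi(r,t)$, and hence of $\eta(r,t)$, has fourth moment at most $3G^2\mu+3\mu^2\le6G^2\mu^2$. Therefore $E|\eta(r,t)-\mu w|^2\le6G^2M/\lambda^2$. By the Cauchy–Schwarz inequality and the choice of $i_0$,
$$|E\langle\eta(r,t)-\mu w,\ \xi(r,u)\rangle|\le\delta/p.$$
Combine this with (13), (15) and $\sqrt{\delta\Delta}\le\delta/p+p\Delta/4$. The mean of one term of (16) is at least
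$$\frac Mk\left[\frac{\varphi(r,u)}\delta-\frac2p-\frac{p\Delta}{4\delta}-\Big(1+\frac1p\Big)\frac{\varphi(r,t)}{2k\delta}\right].$$

Write $\operatorname{Av}$ for $N^{-1}\sum_{t=1}^{N+A}$. This sum has at most $2N$ terms and includes every $t$ at which any of the above values of $\varphi$ is nonzero. By (14), $\alpha(\delta)-\alpha(k\delta)/2\ge\alpha/2$. Since $k>p$, applying $\operatorname{Av}$ to the last display gives at least
$$\frac Mk\Big(\frac\alpha2-\frac9{2p}\Big)-\frac M4\big[\alpha(\delta)+(k-1)\alpha((k-1)\delta)-k\alpha(k\delta)\big].$$

The square bracket is nonnegative for every $k\ge2$, by (12). Its sum over $2\le k\le p^2$ is $p^2[\alpha(\delta)-\alpha(p^2\delta)]$. These quantities telescope in $i$, with total at most $2p^2$. Also, $\sum_{p<k\le p^2}1/k$ lies between $\ln p-1/p$ and $\ln p$. Thus
$$\operatorname{Av}EX_t\ge M(\beta j\ln p-C),\qquad\beta=\frac\alpha2-\frac6p, \tag{17}$$
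where $C$ depends only on $p$ and $G$. We may assume that $\beta>0$, since otherwise $\alpha\le12/p$ and $p$ is arbitrary.

*c) States of $B$ bits.* For a fixed string $\omega$, let $X_t^\omega$ be (16) with $S_t$ replaced by $\omega$. Each $w$ then depends only on examples before its block. Taking conditional expectations block by block gives $Ee^{X_t^\omega}\le1$.

Hence $Ee^{X_t}\le2^B$, and so $EX_t\le B\ln2$. Take $A=\lfloor N/\ln m\rfloor$ and the largest admissible $j$. Then (17) gives
$$(1+o(1))B\ln2\ge M\big(\beta\ln m-O(\ln\ln m)\big).$$
Letting $m\to\infty$ and then $p\to\infty$ proves (7).

*d) States that consist of examples.* We may assume that $K\le M\ln\ln m$, since otherwise (6) is trivial. Take $A=\lfloor M\sqrt m\rfloor$. At time $t$, the example $Z_i$ has *age* $a=t-i+1$ and *logarithmic age* $\ell(a)=\max\{0,\ln(a/M)\}$.

Put $r_0=t-Mp^j$. Let $\Omega$ be the following description of $S_t$:

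- the set $U$ of the ages, at most $Mp^j$, of examples in $S_t$;
- the labels of those examples;
- for each example of $S_{r_0}$, in a fixed order, its label at time $t$ or the fact that it has been discarded.

Write $Z_U$ for the examples whose ages are in $U$. By AS.2, $S_t$ is determined by $\Omega$, $S_{r_0}$ and $Z_U$.

Fix a description $\omega$, with age set $U$, where $|U|\le K$. Let $X_t^\omega$ be (16) with $S_t$ replaced by the state that $\omega$ describes, or by the empty state if it describes none. Condition on $Z_U$ and on the examples up to time $r_0$. The remaining examples are still independent with their original law, and each $w$ depends only on those that precede its block.

The examples $Z_U$ contribute at most $\sum_U|\varepsilon_i|$ to $X_t^\omega$, because $\lambda G\le1$. Since $\Lambda\ge0$, the exponential of the rest has conditional mean at most one. Using $Ee^{|\varepsilon|}<3$, we get
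$$Ee^{X_t^\omega}\le3^K. \tag{18}$$

Assign to $\omega$ the weight
$$\Pi(\omega)=(L+1)^{-2K}\prod_{a\in U}o_a\prod_{a=1}^{Mp^j}(1+o_a)^{-1},\qquad o_a=\frac{e^{-\ell(a)}}j.$$
These weights sum to at most one, and $\sum_ao_a\le M(1+\ln p)$. Since $X_t=X_t^\Omega$, (18) gives $E[\Pi(\Omega)e^{X_t}]\le3^K$. By Jensen's inequality,
$$EX_t\le E\sum_{a\in U}\ell(a)+K\ln\big(3j(L+1)^2\big)+M(1+\ln p). \tag{19}$$

Define a measure $\nu$ on $[0,\infty)$ by
$$\nu(F)=\operatorname{Av}E\,\#\{\text{examples in }S_t\text{ with logarithmic age in }F\}.$$
Its total mass is at most $K(1+m^{-1/2})$. Combine (17) and (19) with $j=\lfloor v/\ln p\rfloor$. For a number $R=C(\ln\ln m)^2$, with $C$ depending only on $p$, $G$ and $C_1$, we obtain
$$\int_{[0,v]}\ell\,\nu(d\ell)\ge M(\beta v-R),\qquad R\le v\le\tfrac12\ln m. \tag{20}$$

Multiply (20) by $v^{-2}$ and integrate over this range. Since $\ell\int_\ell^\infty v^{-2}dv=1$ for $\ell>0$, the left side is at most the total mass of $\nu$. Therefore
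$$K(1+m^{-1/2})\ge M\Big(\beta\ln\frac{\ln m}{2R}-1\Big)=M(\beta-o(1))\ln\ln m.$$
Letting $m\to\infty$ and then $p\to\infty$ proves (6). Q.E.D.

### Proof of Theorem 1

*Part 1).* The counts of rules and labels follow from Lemma 1. Put $h=1/q$, and let $\theta_b$ be the mean of $f$ on $Q_b$.

The center $c_b$ depends only on the sequence whose $t$th term is $y_t$ if $x_t\in Q_b$, and a blank otherwise. Let $P$ be the law of this sequence under $f$, and $P_0$ its law under the constant mapping $\theta_b$.

Let $V$ and $V'$ be independent copies of $f(x)-\theta_b$, with $x$ uniform on $Q_b$. They have mean zero and are bounded by $h^s\le1$. The $\chi^2$ divergence of the law of an output in this box from the normal law with mean $\theta_b$ is
$$Ee^{VV'}-1\le E(VV')^2\le h^{4s}.$$
Squared Hellinger distance is at most $\chi^2$ divergence and is subadditive over independent terms. Hence $\int(\sqrt{dP}-\sqrt{dP_0})^2\le mh^{4s}$.

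Now $(c_b-\theta_b)^2\le4$ and $dP\le2\,dP_0+2(\sqrt{dP}-\sqrt{dP_0})^2$. Lemma 1 therefore gives
$$E(c_b-\theta_b)^2\le136/m+8mh^{4s}.$$
If $\mu_b(x)>0$, then $|\theta_b-f(x)|\le(2h)^s$. By convexity in (3), the risk is $O(1/m+mh^{4s}+h^{2s})$. Each term is $O(N^{-2s/(2s+n)})$.

*Part 2).* Take $g$ Lipschitz and zero on the boundary of $Q$. There is then $c_0>0$ such that $f_\theta\in H_s$ whenever $\max_b|\theta_b|\le\tau=c_0q^{-s}$.

Suppose that the risk is at most $r_N=C_2N^{-2s/(2s+n)}$. Take $q=\lfloor\gamma N^{1/(2s+n)}\rfloor$, with the constant $\gamma>0$ so small that $\pi^2/\tau^2\le1/(2r_N)$. Lemma 2 gives
$$\bar I\ge M/(2r_N)\ge cN. \tag{21}$$
Since $m$ is of order $N^{2s/(2s+n)}$, (6) applies and yields (8).

*Part 3).* Put $N'=K\ln(1+N/K)$ and $q=\lceil N'^{1/(2s+n)}\rceil$, and take $g$ and $\tau$ as above. By Lemmas 2 and 3, the risk is at least $c(N'q^{-n}+q^{2s})^{-1}\ge cN'^{-2s/(2s+n)}$. Rate optimality forces $N'\ge cN$. This keeps $K/N$ bounded away from zero, because $x\ln(1+1/x)\to0$ as $x\to0$. Q.E.D.

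### Proof of Theorem 2

For the lower bound, take $g=1$ and $\tau=1$ in Lemma 2. By (5) and (6), $\bar I/N\le\min\{1,2\kappa\}+o(1)$.

For the upper bound, fix a rational $\alpha\in(0,1]$ with $\alpha<2\kappa$. It suffices to construct a generator with at most $K$ rules and risk at most $(1+o(1))/(\alpha m)$.

*a) Registers made of examples.* We store a message $\omega\in\{0,1\}^B$ by a random linear fountain code [14], selecting the code symbols by rejection sampling. Fix an integer $r\ge1$. The binary digits of the first input of an example specify $r$ independent uniformly random affine equations over $\mathbb F_2$ in $B$ unknowns. The message satisfies all of them with probability $2^{-r}$.

Put $k=\lceil(B+M)/r\rceil$. Read $2^{r+1}(k+M)$ examples, and keep under a common label the first $k$ whose equations $\omega$ satisfies.

By the Chernoff bound, fewer than $k$ are found with probability at most $e^{-M/4}$. The coefficient vectors of the accepted equations are independent and uniform. They fail to span $\mathbb F_2^B$ with probability at most $2^{B-kr}\le2^{-M}$. Outside these events the stored examples determine $\omega$. To change a register, write the new contents under a spare label and then discard the old ones.

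For $R\ge1$, the number of integer vectors of length $M'$ and $\ell_1$ norm at most $M'R$ is at most $(CR)^{M'}$. In particular, with $r=\lceil\frac18\log_2m\rceil$, an integer vector of length $M$ and norm $O(Mm)$ can be stored in $O(M)$ examples in time $O(Mm^{1/8})$. We call this a *long register*.

We first describe an ideal computation with perfect registers. Every rounding is made at random to one of the two adjacent grid points, without bias, using the seed.

*b) A pilot estimate.* Repeat the following $w_*=\lceil\sqrt m\rceil$ times. Store $M$ examples, form the sum of their outputs in each box, round these sums to integers, add them to a long register, and discard the examples. This takes $O(Mm^{5/8})=o(N)$ steps.

Divide by $w_*$ and clip to $[-1,1]$, obtaining $\tilde\theta$. If $\theta$ is the true table, then $E(\tilde\theta_b-\theta_b)^2\le3/w_*$. This register is kept until the end.

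*c) Accumulating residuals.* Write $\alpha=u/v$ with integers $u$ and $v$. Split the boxes into $v$ nearly equal groups, and the remaining time into $v$ equal phases. In each phase $u$ groups are *active*, in cyclic order. Thus $M'=(\alpha+o(1))M$ boxes are active at a time, and every box is active in $u$ phases.

Fix $\gamma\in(0,1/2)$. In this proof only, replace (1) by
$$w_0=\lceil(\ln\ln m)^{1/2}\rceil,\qquad\rho_j=\lceil w_j^\gamma\rceil,\qquad w_{j+1}=\rho_jw_j.$$
Let $J$ be the first index with $w_J\ge m^{1/4}$. For large $m$ we have $w_J\le w_*$ and $J\le1+\ln\ln m/\ln(1+\gamma)$.

A round of level 0 stores $Mw_0$ examples. Its result is the vector of the sums of $y-\tilde\theta_b$ in the active boxes.

A round of level $j+1$ runs $\rho_j$ rounds of level $j$. After each, it rounds the result to multiples of $d_j=\sqrt{w_j}/\ln w_j$, adds it to register $j+1$, and erases level $j$. Its own result is the final content of that register.

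Each phase runs as many complete rounds of level $J$ as fit. Their results are rounded to integers and added to a second long register.

*d) Sizes of the registers.* Suppose that a register has accumulated $Mw$ examples. Given $\tilde\theta$, its mean in an active coordinate is $w(\theta_b-\tilde\theta_b)$.

The inner product of its centered content with a fixed sign vector is a sum of sub-Gaussian martingale differences. Their variance parameters total $O(Mw)$; the roundings at level $j$ contribute $O(Mw/(\ln w_j)^2)$ to this. A union bound over sign vectors shows that the centered content has $\ell_1$ norm at most $CM\sqrt w$, except with probability $e^{-M}$.

The same argument applies to the long registers. It bounds their norms by $O(Mm)$ and gives $\|\tilde\theta-\theta\|_1\le CM/\sqrt{w_*}$.

Outside these exceptional events, register $j+1$ has norm $O(M\sqrt{w_{j+1}})$. In units of $d_j$ this is $O(M'\sqrt{\rho_j}\ln w_j)$. Its content therefore takes
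$$M'\big(\gamma/2+o(1)\big)\log_2w_j$$
bits, uniformly in $j$. With $r=\lfloor(1-\gamma)\log_2w_j\rfloor$, the register occupies $\alpha M[\gamma/(2-2\gamma)+o(1)]$ examples and is written in time $O(Mw_j^{1-\gamma})$.

Only one register is rewritten at a time. The total number of stored examples is thus at most
$$Mw_0+O(M)+\alpha M\left[\frac{\gamma}{2(1-\gamma)\ln(1+\gamma)}+o(1)\right]\ln\ln m.$$
The fraction tends to $1/2$ as $\gamma\to0$, so for small $\gamma$ and large $m$ this is less than $K$. The number of labels is $J+O(1)\le L$.

*e) Accuracy.* The fraction of time spent writing is $O(\sum_jw_j^{-\gamma}+m^{-1/8})=o(1)$. Hence each box is active while $Mw$ examples are accumulated, where $w=(1-o(1))\alpha m$.

Estimate $\theta_b$ by $\tilde\theta_b$ plus its accumulated residual divided by $w$, and clip to $[-1,1]$. Given $\tilde\theta$, the ideal estimate before clipping is unbiased, with variance at most
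$$\frac1w\Big[1+(\theta_b-\tilde\theta_b)^2+\sum_j(\ln w_j)^{-2}+w_J^{-1}\Big].$$
The mean of this bound is $(1+o(1))/(\alpha m)$.

There are at most $N$ writes. The real computation therefore differs from the ideal one with probability $O(Ne^{-M/4})$, which is $o(1/N)$ because $M/\ln N\to\infty$. On that event the loss is at most 4. Q.E.D.

### Proof of Theorem 3

Lemma 2 does not depend on the form of the state, so (21) holds for any rate optimal algorithm. Combining it with (7) gives $B\ge cM\log_2m$, which is the stated lower bound.

For the upper bound, take $q=\lceil N^{1/(2s+n)}\rceil$. Round each output to an adjacent integer without bias, and keep the sum for each box in a counter limited to $[-N^2,N^2]$. This uses $O(M\ln N)$ bits. By Markov's inequality, the probability that any counter overflows is $O(1/N)$.

On each box, estimate $f$ by the sum divided by $m$, clipped to $[-1,1]$. Without overflow or clipping, this estimate has mean equal to the average of $f$ on the box and variance at most $3/m$. The risk is therefore $O(1/m+q^{-2s}+1/N)=O(N^{-2s/(2s+n)})$. Q.E.D.
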